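# A Local Capacity Law for the Time Between Transmissions under Sampled-Data Prediction of a Known Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based periodic event-triggered control, the actuator bridges the time between transmissions with a prediction. For a linear plant, a continuous-time predictor can do so forever if it knows only the closed-loop dynamics. We determine how long a predictor can do so if it is updated with sampling period $h$. We consider noise-free nonlinear plants with a common Lyapunov function and a common, exponentially stable closed-loop linearization, whose input matrix is uncertain. For a single input and states near the origin, the longest time for which some continuously differentiable predictor maintains a prescribed decay rate is asymptotic to $2\ln(1/h)/(h\operatorname{hcap}\mathcal E)$ as $h\to0$. Here $\operatorname{hcap}\mathcal E$, assumed positive, is the half-plane capacity of the possible open-loop poles, shifted by the decay rate. For several inputs, the law holds for uncertainty balls of all but countably many radii. Predictors with $d$ states reach only $O(d\ln(1/h))$, so every discretization of the plant loses a factor of order $1/h$. Explicit linear filters approach the optimum, and we combine them with a trigger mechanism that guarantees the decay rate on a whole level set.

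## I. Introduction

Networked control systems can save communication by running a model of the plant at the actuator [2], [3]. This idea has been combined with event-triggered control [4], [5] and with periodic event-triggered control (PETC) [6]. For nonlinear plants, Hertneck, Linsenmayer and Allgöwer [1] replace the continuous-time model by a sampled-data predictor, which digital hardware can execute. Their mechanism guarantees a convergence criterion, adapted from the performance barriers of Ong and Cortés [7], for every predictor. They note that an exact discretization would need just one transmission, and they leave the savings of other predictors unquantified.

Sampling the prediction has a less obvious consequence. A continuous-time predictor only has to reproduce the closed-loop field $f(x,\kappa(x))$. This field is also all that the Euler predictor in the example of [1] uses, and all that noise-free data recorded under $u=\kappa(x)$ reveal. Once the input is held between samples, however, the plant leaves the relation $u=\kappa(x)$. The hold error then excites open-loop modes about which the closed loop says nothing. We therefore ask: *if the closed loop is known but the open loop is not, how long can the best sampled-data predictor do without a transmission?*

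In this paper, we answer this question near the origin, without disturbances, and for $h\to0$. Let $\mathcal E$ be the set of possible open-loop poles, shifted by the required decay rate, and suppose that its half-plane capacity is positive. For a single input, the optimal time satisfies
$$T^*(h)\sim\frac{2\ln(1/h)}{h\operatorname{hcap}\mathcal E}.$$
For several inputs we give two bounds, which coincide for all but countably many uncertainty radii. The best predictor is not a copy of the plant. Predictors of the plant's dimension, whether Runge–Kutta schemes, smooth look-up tables or regressions, reach only the order $\ln(1/h)$. The gain comes from additional states that shape the hold error.

The works [1]–[6] prescribe the form of the predictor and derive stability or performance conditions. In [8], the sampling times are optimized for a fixed hold. We know of no earlier sharp bound over all sampled-data predictors. Several of our tools are borrowed. Placing repeated zeros near uncertain poles is the idea of input shaping [9], and moving an error out of a frequency region with exponential accuracy is familiar from sigma-delta modulation [10]. Approximation theory underlies ensemble control [11], and logarithmic capacity was linked to control energy in [12]. Our impossibility proof adapts estimates for zeros of power series with bounded coefficients [13]. The Green energy behind $\operatorname{hcap}$ also appears in soliton theory [14].

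Section II states the problem and Section III constructs the predictors. Section IV collects facts on capacity. Section V contains the main results and an example, and Section VI concludes. The longer proofs are in the appendix.

*Notation.* $\mathbb H$ is the open right half-plane and $\overline{\mathbb D}$ is the closed unit disc. The Green function of $\mathbb H$ is
$$G(s,s')=\tfrac12\ln\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}s'}{|s-s'|^2}\Big),$$
and $G\nu=\int G(\cdot,s')\,d\nu(s')$. Logarithms are principal branches. The positive constants $C,c$ may change from line to line. They never depend on $h$, on the individual plant, or on the predictor and its order.

## II. Setup

### A. Control System

The plant is an unknown member of the family
$$\dot x=f_\theta(x,u),\qquad x\in\mathbb R^{n_x},\ u\in\mathbb R^{n_u},\ \theta\in\Theta, \tag{1}$$
where $\Theta$ is compact and $f_\theta(0,0)=0$. Both $f_\theta$ and its derivative in $(x,u)$ are continuous in $(\theta,x,u)$. A $C^1$ feedback $\kappa$ with $\kappa(0)=0$ is given.

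**Assumption 1.** There is a positive definite $C^2$ function $V$ with positive definite Hessian at the origin and a compact level set $\mathcal X=\{V\le\bar V\}$, $\bar V>0$, such that for some $\beta_0>0$,
$$V'(x)f_\theta(x,\kappa(x))\le-2\beta_0V(x)\qquad\text{for all }x\in\mathcal X,\ \theta\in\Theta .$$

**Assumption 2.** The Jacobian $F$ of $x\mapsto f_\theta(x,\kappa(x))$ at the origin does not depend on $\theta$.

We choose coordinates in which $V(x)=|x|^2+o(|x|^2)$. Then $F+F^\top\preceq-2\beta_0I$. Let $K=\kappa'(0)$, and let $\mathcal B$ be the compact set of matrices $\partial_uf_\theta(0,0)$. The linearized plants are
$$\dot x=A_Bx+Bu,\qquad A_B=F-BK,\qquad B\in\mathcal B. \tag{2}$$
The continuous-time input $u=Ke^{Ft}x_0$ yields $x=e^{Ft}x_0$ for all of them.

### B. Sampled-Data Predictors

After receiving a state $x_0$, a predictor with $d$ states restarts its clock and applies
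$$\eta_0=\iota(x_0),\qquad\eta_{k+1}=f_p(\eta_k),\qquad u(t)=\kappa_p(\eta_k)\ \text{ for }kh\le t<(k+1)h. \tag{3}$$
Here $\eta_k\in\mathbb R^d$, and $\iota,f_p,\kappa_p$ are $C^1$ maps that vanish at the origin. They may depend on $h$ and on the family, but not on $\theta$. The predictors of [1] have $d=n_x$, $\iota=\mathrm{id}$ and $\kappa_p=\kappa$. A transmitted sequence of future inputs is covered by taking a shift register for $f_p$.

### C. Convergence Criterion and Objective

Fix $\sigma\in(0,1)$ and put $\beta=\sigma\beta_0$. Under Assumption 1, the criterion of [1] reads
$$V(x(t))\le e^{-2\beta(t-h)}V(x_0),\qquad t\ge h. \tag{4}$$
A predictor **bridges** $T\in h\mathbb N$ if, without a second transmission, (4) holds on $[h,T]$ for all $\theta$ and all $x_0$ in some neighborhood of the origin. Let $T_d(h)$ be the supremum of the times bridged with at most $d$ states, and let
$$T^*(h)=\sup_dT_d(h).$$
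No trigger rule that enforces (4) for the whole family can guarantee a minimum time between transmissions larger than $T^*(h)$. Our objective is to determine $T^*$ and $T_d$. The answer depends on the compact set
$$\mathcal E=\{\lambda+\beta:\ \lambda\text{ is an eigenvalue of }A_B\text{ for some }B\in\mathcal B\}.$$

## III. Sampled-Data Prediction with a Shaped Hold Error

We filter the samples of $e^{Ft}x_0$ so that the Laplace transform of the hold error becomes very small at all possible open-loop poles.

Fix $\frac12\le\rho<\rho'<1$ and the annulus $\mathcal R=\{\rho\le|w-1|\le\rho'\}$. The design parameter is a real rational function $Q$ with no poles in $\overline{\mathbb D}\cup\mathcal R$ and no zeros in $\mathcal R$. Put
$$N_Q=\Big(1+\max_{\overline{\mathbb D}}(|Q|+|Q'|)\Big)\max_{\mathcal R}|1/Q|\ \ge1 .$$
For $\vartheta\in[0,1]$, the function
$$\Phi_\vartheta(z)=\frac{\zeta e^{-\vartheta\zeta}}{z(1-e^{-\zeta})},\qquad\zeta=-\log z-\beta h,$$
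is holomorphic in $|z-1|<1$. Define real numbers $q_i(\vartheta)$ through Hermite's interpolation formula
$$p_\vartheta(z)=\frac1{2\pi\mathrm i}\oint_{|w-1|=\rho}\frac{\Phi_\vartheta(w)}{Q(w)}\,\frac{Q(w)-Q(z)}{w-z}\,dw=\sum_{i\ge1}e^{\beta hi}q_i(\vartheta)z^{i-1}. \tag{5}$$
The predictor applies $u=\kappa(\hat x_k)$, where
$$\hat x_k=\Big(e^{Fkh}+\sum_{i=1}^kW_ie^{F(k-i)h}\Big)x_0,\qquad W_i=\int_0^1q_i(\vartheta)(e^{F\vartheta h}-I)\,d\vartheta. \tag{6}$$
As in [1], $\hat x_0=x_0$. Each $p_\vartheta$ is a polynomial of degree less than $\deg Q$ divided by the denominator of $Q$. Hence (6) has a realization (3) with $n_x(1+\deg Q)$ states.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $U$ be a bounded open neighborhood of $\mathcal E$. There is $\varepsilon_0>0$, independent of $h$, $Q$ and $T\in h\mathbb N$, with the following property. If*
$$\varepsilon:=hN_Q\max\Big\{1,\ \sup_{s\in U\cap\mathbb H}e^{T\operatorname{Re}s}|Q(e^{-hs})|\Big\}\le\varepsilon_0,$$
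*then (6) bridges $T$. Moreover, every plant (2) with input $K\hat x_k$ satisfies, for $t\le T$ and $kh\le T$,*
$$e^{\beta t}|x(t)|\le|x_0|,\qquad e^{\beta kh}|\hat x_k-x(kh)|\le C\varepsilon|x_0|. \tag{7}$$

*Proof.* See Appendix A.

## IV. Preliminaries on Half-Plane Capacity

Let $E\subset\mathbb C$ be bounded and $\sigma$-compact. Let $R_E(s)$ be the expected real part of a planar Brownian motion, started at $s\in\mathbb H$, when it first hits $E\cup\mathrm i\mathbb R$. The half-plane capacity is
$$\operatorname{hcap}E=\lim_{s\to+\infty}sR_E(s).$$
It depends only on $E\cap\mathbb H$, and it is positive if this set contains an arc. We use the following standard facts; see [15, Sec. 3.4] and, for balayage, [16, Ch. 5].

- **(H1)** The capacity is monotone. It is continuous along decreasing sequences of compact sets and along bounded increasing sequences.
- **(H2)** For compact $E$, $R_E=G\nu_E$ for a positive measure $\nu_E$ on $E\cap\mathbb H$. We have $R_E(s)\le\operatorname{Re}s$, with equality in the interior of $E$, and $\operatorname{hcap}E=2\int\operatorname{Re}s\,d\nu_E$.

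Let $\mathcal B^\circ=\mathcal B$ if $n_u=1$, and let $\mathcal B^\circ$ be the interior of $\mathcal B$ if $n_u>1$. Define $\mathcal E^\circ$ like $\mathcal E$, with $\mathcal B^\circ$ in place of $\mathcal B$.

**Assumption 3.** $\operatorname{hcap}\mathcal E^\circ>0$.

This excludes plants whose critical poles are known exactly, and it implies $K\ne0$. The first lemma provides the zeros of $Q$.

**Lemma 1.** *For $\chi>\operatorname{hcap}\mathcal E$, there are a bounded open set $U\supset\mathcal E$, a number $\tau>0$, and a conjugation-symmetric list $s_1,\dots,s_J\in\mathbb H$ such that*
$$2\sum_j\operatorname{Re}s_j\le\chi\tau,\qquad\sum_jG(s,s_j)\ge\tau\operatorname{Re}s\quad\text{on }U\cap\mathbb H .$$

*Proof.* See Appendix B.

The second lemma constrains every predictor. Fix a unit vector $x_0$. Let $u(t)=u_k$, $kh\le t<(k+1)h$, be the input generated from $x_0$ by the linearization of (3). Define
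$$g_t(\lambda)=\int_0^te^{-\lambda t'}u(t')\,dt'-K(\lambda I-F)^{-1}x_0 .$$

**Lemma 2.** *Let Assumptions 1–3 hold and let $0<\chi<\operatorname{hcap}\mathcal E^\circ$. There is a positive measure $\nu$ with compact support in $\mathbb H$, with $G\nu\le\operatorname{Re}s$ and $2\int\operatorname{Re}s\,d\nu=\chi$, such that the following holds for small $h$. If a predictor bridges $T$, then every plant (2) satisfies*
$$|x(t)|\le e^{-\beta(t-h)}\quad\text{on }[h,T]. \tag{8}$$
*Furthermore, $|u_k|\le Ce^{-\beta kh}/h$ for $kh<T$, and*
$$|g_{kh}(s-\beta)|\le Ce^{-kh\operatorname{Re}s}\qquad\text{for }kh\le T,\ s\in\operatorname{supp}\nu. \tag{9}$$

*Proof.* See Appendix C.

## V. Model-Based PETC with Optimal Prediction

### A. The Longest Time Between Transmissions

**Theorem 1.** *Under Assumptions 1–3,*
$$\frac2{\operatorname{hcap}\mathcal E}\le\liminf_{h\to0}\frac{hT^*(h)}{\ln(1/h)}\le\limsup_{h\to0}\frac{hT^*(h)}{\ln(1/h)}\le\frac2{\operatorname{hcap}\mathcal E^\circ}.$$
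*In particular, for $n_u=1$ the limit exists and equals $2/\operatorname{hcap}\mathcal E$. Every constant below $2/\operatorname{hcap}\mathcal E$ is reached by predictors (6) with $O(\ln(1/h)/h)$ states.*

*Proof.* See Appendix D.

**Corollary 1.** *Fix $F,K,\beta$ and $\bar B$, and let $\mathcal B=\{B:\|B-\bar B\|\le\varrho\}$. For any $n_u$, the two bounds coincide for all but countably many $\varrho$ for which Assumptions 1–3 hold.*

*Proof.* For $\varrho'<\varrho$ we have $\mathcal E(\varrho')\subset\mathcal E^\circ(\varrho)\subset\mathcal E(\varrho)$. The monotone function $\varrho\mapsto\operatorname{hcap}\mathcal E(\varrho)$ has at most countably many jumps. ∎

The law has a simple interpretation. The hold error has size $h$, and hiding it from all possible poles up to time $T$ amplifies it by about $\exp(hT\operatorname{hcap}\mathcal E/2)$. The limit is reached when the product is of order one. The next theorem shows what each predictor state contributes.

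**Theorem 2.** *Under Assumptions 1–3, for small $h$ and all $d\ge1$,*
$$T_d(h)\le Cd\ln(1/h).$$
*For each $\epsilon\in(0,1)$ there is $c>0$ such that, for small $h$, $T_d(h)\ge cd\ln(1/h)$ whenever $n_x\le d\le h^{-1+\epsilon}$.*

*Proof.* See Appendix E.

Thus no choice of $f_p$ in [1] bridges more than $O(\ln(1/h))$. Reaching the order of $T^*$ takes at least $c/h$ states, so the size of our predictor is optimal up to a logarithmic factor.

### B. Triggering Mechanism

Taylor expansion on a compact neighborhood of $\mathcal X$ gives a constant $L$ with the following property. For small $h$, all $x(0),\hat x\in\mathcal X$, the constant input $\kappa(\hat x)$ and $0\le t\le h$,
$$V(x(t))\le V(x(0))+\mu(t,x(0),\hat x), \tag{10}$$
where
$$\mu(t,x,\hat x)=t\max_\theta V'(x)f_\theta(x,\kappa(\hat x))+Lt^2(|x|^2+|\hat x|^2).$$
The mechanism below follows Algorithm 1 of [1]. It uses (10) as the one-step bound, and it uses the exponential barrier instead of its tangent. Neither the sensor nor the actuator needs to know $\theta$.

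**Algorithm 1.** Transmit at time $0$. At the $k$-th sampling time after the latest transmission, $k\ge1$, let $x$ be the current state and $x^{\rm ref}$ the last transmitted state.

1. Compute $\hat x_k$ from $x^{\rm ref}$ by (6).
2. Transmit $x$ if $kh=T$, or $\hat x_k\notin\mathcal X$, or $V(x)+\mu(h,x,\hat x_k)>e^{-2\beta(k+1)h}V(x^{\rm ref})$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\gamma\in(0,1)$. For small $h$, there are a predictor (6) and a time*
$$T\ge\frac{2\gamma\ln(1/h)}{h\operatorname{hcap}\mathcal E}$$
*such that Algorithm 1 has the following properties for all $\theta\in\Theta$ and $x_0\in\mathcal X$. The origin is exponentially stable, (4) holds for all $t\ge h$, and all but finitely many times between transmissions equal $T$.*

*Proof.* See Appendix F.

**Remark 1.** The bridging results concern an idealized setting. They require exact knowledge of $F$ and no noise, and the neighborhood on which $T$ is bridged depends on $h$ and can be very small. The upper bounds concern the guaranteed minimum interval. They do not exclude longer later intervals for an actuator that learns $B$ or exploits slack accumulated in (4).

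### C. Example

If $\mathcal E\cap\mathbb H=[a_1,a_2]$ with $0<a_1<a_2$, then
$$\operatorname{hcap}\mathcal E=a_2^2\,\frac{\mathbf E}{\mathbf K}-\frac{a_2^2-a_1^2}2, \tag{11}$$
where $\mathbf K,\mathbf E$ are the complete elliptic integrals of modulus $a_1/a_2$. Indeed,
$$\operatorname{Re}s-R_{\mathcal E}(s)=\operatorname{Re}\int_0^s\frac{w^2-a_2^2(1-\mathbf E/\mathbf K)}{\sqrt{(w^2-a_1^2)(w^2-a_2^2)}}\,dw,$$
because the right side is harmonic off $[a_1,a_2]$, vanishes there and on $\mathrm i\mathbb R$, and equals $\operatorname{Re}s+O(1/|s|)$. Expanding at infinity gives (11).

Consider the family
$$\dot x_1=x_2,\qquad\dot x_2=-3.16x_1-4.04x_2-\theta\cos(x_1)\,(u-\kappa(x)),\qquad\theta\in[0.1,\,0.105],$$
with $\kappa(x)=(31.6x_1+40.4x_2+\sin x_1)/\cos x_1$ near the origin. For $\theta=0.1$, this is the pendulum of [1]. All members have the same closed loop, and the Lyapunov function of [1] gives $\beta_0=0.64$. With $\sigma=0.35$, we get $\beta=0.224$.

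The unstable pole ranges over approximately $[0.316,0.624]$, while the other pole stays below $-\beta$. Formula (11) gives $\operatorname{hcap}\mathcal E\approx0.35$. Hence $hT^*(h)/\ln(1/h)$ tends to about $5.7$, whereas every two-state predictor is limited to $O(\ln(1/h))$.

## VI. Conclusion

For a known closed loop and an uncertain open loop, sampling alone limits how long a prediction can replace communication. Near the origin and for fast sampling, we determined this limit exactly for single-input plants and for all but countably many multi-input uncertainty balls. It depends on the plants only through a half-plane capacity, and it exceeds what any discretization achieves by a factor of order $1/h$. The exact constant for arbitrary multi-input families and the logarithmic gap in the number of states remain open.

## Appendix

### A. Proof for Proposition 1

*The filter.* The integrand of (5) is holomorphic in $w$ on $\mathcal R$, so any radius $\rho''\in[\rho,\rho']$ may be used. By Cauchy's formula, for $|z-1|\ne\rho''$,
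$$p_\vartheta(z)=\Phi_\vartheta(z)\mathbf 1_{\{|z-1|<\rho''\}}-\frac{Q(z)}{2\pi\mathrm i}\oint_{|w-1|=\rho''}\frac{\Phi_\vartheta(w)\,dw}{Q(w)(w-z)} .$$
The functions $\Phi_\vartheta$ and $\Phi_\vartheta'$ are uniformly bounded on $|z-1|\le\rho'$. Choose $\rho''\in\{\rho,\rho'\}$ farther from $|z-1|$. This gives $|p_\vartheta|+|p_\vartheta'|\le CN_Q$ on $\overline{\mathbb D}$. The Cauchy–Schwarz inequality and Parseval's identity for $p_\vartheta'$ then yield $\sum_ie^{\beta hi}|q_i(\vartheta)|\le CN_Q$. The same formula gives
$$|p_\vartheta(z)-\Phi_\vartheta(z)|\le CN_Q|Q(z)|\qquad\text{for }z\in\overline{\mathbb D},\ |z-1|\le\tfrac14. \tag{12}$$

*The prediction error.* Let $r(t)=\hat x_k-e^{Ft}x_0$ on $[kh,(k+1)h)$. Since $\|e^{Ft}\|\le e^{-\beta_0t}$ and $\sum_ie^{\beta hi}\|W_i\|\le ChN_Q$,
$$\sup_{t\ge0}e^{\beta t}|r(t)|+\int_0^\infty e^{\beta t}|r(t)|\,dt\le ChN_Q|x_0|. \tag{13}$$
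Let $s\in U\cap\mathbb H$, $z=e^{-hs}$ and $\zeta=h(s-\beta)$. Since $h\le\varepsilon_0$ is small, $|z-1|\le\frac14$. By (5), $\sum_iq_i(\vartheta)e^{-i\zeta}=zp_\vartheta(z)$. Summing over the sampling intervals, the Laplace transform of $r$ is
$$\tilde r(s-\beta)=hz\,\frac{1-e^{-\zeta}}\zeta\int_0^1(p_\vartheta-\Phi_\vartheta)(z)\,(e^{F\vartheta h}-I)\,d\vartheta\;(I-e^{-\zeta}e^{Fh})^{-1}x_0 .$$
The inverse has norm at most $C/h$. By (12),
$$|\tilde r(s-\beta)|\le ChN_Q|Q(z)||x_0|\le C\varepsilon e^{-T\operatorname{Re}s}|x_0|. \tag{14}$$

*The state.* The deviation $\xi=x-e^{Ft}x_0$ satisfies $\dot\xi=A_B\xi+BKr$ and $\xi(0)=0$. Fix a cycle in $U\setminus\mathcal E$ that winds once around $\mathcal E$. Then
$$\xi(t)=\frac1{2\pi\mathrm i}\oint((s-\beta)I-A_B)^{-1}BK\,j(s,t)\,ds,\qquad j(s,t)=\int_0^te^{(s-\beta)(t-t')}r(t')\,dt',$$
and the resolvent is bounded on the cycle, uniformly in $B$.

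For $\operatorname{Re}s\le0$, (13) gives $e^{\beta t}|j|\le C\varepsilon|x_0|$. For $\operatorname{Re}s>0$, write
$$j=e^{(s-\beta)t}\tilde r(s-\beta)-\int_t^\infty e^{(s-\beta)(t-t')}r(t')\,dt'.$$
Then (13) and (14) give the same bound for $t\le T$. For $t\le1$, we also have $|\xi(t)|\le Ct\sup|r|$. Hence
$$e^{\beta t}|\xi(t)|\le C\varepsilon\min\{t,1\}|x_0|,\qquad t\le T.$$
Since $1-e^{-(\beta_0-\beta)t}\ge c\min\{t,1\}$, (7) follows for small $\varepsilon_0$.

For fixed $h$ and $T$, the nonlinear solutions differ from the linear ones by $o(|x_0|)$, uniformly in $\theta$ and $t\le T$. The first bound in (7) leaves a margin $e^{2\beta h}$ in (4), so the predictor bridges $T$. ∎

### B. Proof for Lemma 1

By (H1), some closed $2\delta$-neighborhood $E'$ of $\mathcal E$ has capacity less than $\chi$. Let $U$ be the open $\delta$-neighborhood of $\mathcal E$, and let $\nu=\nu_{E'}$. In the interior of $E'$, the potential $G\nu=\operatorname{Re}s$ is harmonic. So $\nu$ has no mass there, and its support has distance at least $\delta$ from $U$.

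The kernel $G(s,s')/(2\operatorname{Re}s\operatorname{Re}s')$ is therefore bounded and uniformly continuous on $(U\cap\mathbb H)\times\operatorname{supp}\nu$. Its integral against the finite measure $2\operatorname{Re}s'\,d\nu$ equals $1$, and this measure has mass less than $\chi$. Riemann sums approximate the integral uniformly in $s$.

After enlarging the weights slightly and symmetrizing, we obtain a finitely supported, conjugation-symmetric measure $\nu'$ with rational weights such that $G\nu'\ge\operatorname{Re}s$ on $U\cap\mathbb H$ and $2\int\operatorname{Re}s\,d\nu'\le\chi$. Let $\tau$ be a common denominator of the weights, and list the atoms of $\tau\nu'$ with multiplicity. ∎

### C. Proof for Lemma 2

Applying (4) to the initial state $\delta x_0$ and letting $\delta\to0$ gives (8).

Let $\operatorname{Re}\lambda>-\beta$. The left eigenvectors of $A_B$ for $\lambda$ are exactly the rows $w=-\omega K(\lambda I-F)^{-1}$, where $\omega\ne0$ satisfies
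$$\omega\big(I+K(\lambda I-F)^{-1}B\big)=0. \tag{15}$$
In this case $wB=\omega$ and $|w|\le C|\omega|$. Integrating the modal equation gives
$$wx(t)=e^{\lambda t}\omega g_t(\lambda). \tag{16}$$

Let $E_j$ be the set of $s=\lambda+\beta$ with $\operatorname{Re}s\ge1/j$ for which (15) has solutions $(B_i,\omega_i)$, $i=1,\dots,n_u$, with $B_i\in\mathcal B$, $|\omega_i|=1$ and $|\det(\omega_i)_i|\ge1/j$. These sets are compact and increasing. We claim that their union contains $\mathcal E^\circ\cap\mathbb H$. For $n_u=1$, this is immediate.

For $n_u>1$, let (15) hold with $B\in\mathcal B^\circ$, and take $\omega$ real if $\lambda$ is real. Let $\omega'$ be close to $\omega$, again real if $\lambda$ is real, and let $w'$ be the corresponding row. The equation $w'B'=\omega'$ has a real solution $B'$ close to $B$. For nonreal $\lambda$, this uses that $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent. So $(B',\omega')$ solves (15) with $B'\in\mathcal B$. These $\omega'$ span $\mathbb C^{n_u}$, which proves the claim.

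By (H1), $\operatorname{hcap}E_j>\chi$ for some $j$. Scaling down $\nu_{E_j}$ gives $\nu$, and (8) and (16) give (9).

Finally, (8) at consecutive sampling times gives $|Bu_k|\le Ce^{-\beta kh}/h$ for every $B\in\mathcal B$. The rows $\omega_i=w_iB_i$ belonging to one point of $E_j$ form a basis, so the same bound holds for $|u_k|$. ∎

### D. Proof for Theorem 1

**Lower bound.** Fix $\gamma\in(0,1)$ and $\chi>\operatorname{hcap}\mathcal E$, and apply Lemma 1. Choose $\rho$ so close to $1$ that $\gamma(2/\rho-1)<1$. With $a_j=e^{-hs_j}$, let
$$Q(z)=(1-z)^2\prod_{j=1}^J\Big(\frac{a_j-z}{1-\bar a_jz}\Big)^N,\qquad N=\Big\lfloor\frac{2\gamma\ln(1/h)}{h\chi\tau}\Big\rfloor .$$

The map $s\mapsto e^{-hs}$ sends $\mathbb H$ into the unit disc. By the Schwarz–Pick lemma, the $j$-th fraction has modulus at most $e^{-G(s,s_j)}$ at $z=e^{-hs}$. Hence, for small $h$,
$$|Q(e^{-hs})|\le e^{-N\tau\operatorname{Re}s}\quad\text{on }U\cap\mathbb H.$$

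On $\overline{\mathbb D}$ we have $|Q|\le4$. The $j$-th fraction has a derivative of modulus $(1-|a_j|^2)/|1-\bar a_jz|^2$. Since $|1-a_j|\le C(1-|a_j|)$, we have $|1-z|\le C|1-\bar a_jz|$. Therefore $|Q'|\le C(1+Nh)$.

On $\mathcal R$, uniformly,
$$\prod_j\frac{a_j-w}{1-\bar a_jw}=\exp\Big(-h\,\frac{1+w}{1-w}\sum_j\operatorname{Re}s_j+O(h^2)\Big),\qquad\operatorname{Re}\frac{1+w}{1-w}\le\frac2\rho-1 .$$
Thus $\max_{\mathcal R}|1/Q|\le Ch^{-\gamma(2/\rho-1)}$, and $hN_Q\to0$.

Proposition 1 applies with $\varepsilon\to0$ and $T=h\lfloor N\tau/h\rfloor\sim2\gamma\ln(1/h)/(h\chi)$. The predictor has $n_x(JN+3)$ states. Now let $\gamma\uparrow1$ and $\chi\downarrow\operatorname{hcap}\mathcal E$.

**Upper bound.** Suppose the bound fails. A predictor that bridges a time also bridges all shorter ones. So there are $\chi<\operatorname{hcap}\mathcal E^\circ$, $\gamma>1$, and a sequence $h\to0$ with bridged times $T$ such that
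$$hT\chi/\ln(1/h)\to2\gamma.$$

Choose $B_0\in\mathcal B$ and a unit vector $x_0$ with
$$c_0:=x_0^\top B_0KFx_0\ne0 .$$
This is possible because $KF\ne0$. For $n_u=1$ and $B_0\neq0$, $c_0$ is a product of two nonzero linear forms in $x_0$. For $n_u>1$ and $KFx_0\neq0$, it is a nonzero linear form in $B_0$, and $\mathcal B$ has interior. Put $\omega_0=x_0^\top B_0$ and $g=g_T$, and take $\nu$ from Lemma 2.

*Step 1: $g$ is very small at low frequencies.* Lemma 2 gives $|g(s-\beta)|\le C+C/(h\operatorname{Re}s)$ on $\mathbb H$. On the disc $D_h=\{\operatorname{Re}(1/s)>h\}$, we have $\operatorname{Re}s>h|s|^2$ and $h|s|<1$. So $(hs)^2g(s-\beta)$ is bounded by $C$ on $D_h$.

The Green function of $D_h$ is $G_h(s,s')=G(1/s-h,\,1/s'-h)\le G(s,s')$. For each component $g_i$, the function
$$\ln|(hs)^2g_i(s-\beta)|+TG_h\nu(s)$$
is subharmonic in $D_h\setminus\operatorname{supp}\nu$. Its upper limits at $\partial D_h$ are at most $C$. The same is true at $\operatorname{supp}\nu$, by (9) and $G_h\nu\le\operatorname{Re}s$. By the maximum principle, it is at most $C$ everywhere.

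At $s=\beta+\zeta/h$, the formula for $G$ gives $G_h\nu(s)=(1+o(1))\,h\chi\,(\operatorname{Re}(1/\zeta)-1)$. Therefore
$$|g(\zeta/h)|\le h^{\,2\gamma(\operatorname{Re}(1/\zeta)-1)+o(1)}, \tag{17}$$
uniformly on compact subsets of $\{\operatorname{Re}(1/\zeta)>1\}$.

*Step 2: the criterion forbids large corrections.* For the plant $B_0$, let $y(t)=x_0^\top(x(t)-e^{Ft}x_0)$. On $[0,h]$ we have $|\ddot x|\le C/h$, so $x$ stays within $Ch$ of the chord from $x(0)$ to $x(h)$. Together with (8), this gives $x_0^\top x(t)\le1+Ch$ on $[0,T]$. Since $x_0^\top e^{Ft}x_0\ge1-Ct$, we obtain the one-sided bound
$$y(t)\le C(h+t). \tag{18}$$

The deviation $\xi=x-e^{Ft}x_0$ solves $\dot\xi=A_{B_0}\xi+B_0(u-Ke^{Ft}x_0)$. We take its Laplace transform over $[0,T]$ at $\lambda=\zeta/h$, with $\zeta$ in a compact subset of $\mathbb H$. There $g(\lambda)=O(1)$ and $(\lambda I-A_{B_0})^{-1}=\lambda^{-1}I+O(h^2)$, and the terms at time $T$ are exponentially small. Hence
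$$\int_0^Te^{-\zeta t/h}y(t)\,dt=\frac h\zeta\,\omega_0g(\zeta/h)+O(h^2). \tag{19}$$

For any fixed real $\zeta_0\in(0,\frac12]$, (17) shows that the right side is $O(h^2)$ at $\zeta_0$. By (18), the positive part of $y$ contributes $O(h^2)$ to the left side. So the negative part does too, and
$$\int_0^Te^{-\zeta_0t/h}|y(t)|\,dt=O(h^2).$$
Using (19) again for $\operatorname{Re}\zeta\ge\zeta_0$, we conclude that
$$\omega_0g(\zeta/h)=O(h)\quad\text{uniformly on compact subsets of }\mathbb H. \tag{20}$$

*Step 3: a held input cannot do both.* For $z$ in the unit disc slit along $(-1,0]$, put $\lambda=-(\log z)/h$. Then
$$\lambda\,\omega_0g(\lambda)=\Pi(z)-\Psi(z),$$
where
$$\Pi(z)=(1-z)\sum_{kh<T}\omega_0u_kz^k,\qquad\Psi(z)=\omega_0Kx_0+\omega_0KF(\lambda I-F)^{-1}x_0 .$$
The function $\Pi$ is a polynomial. The function $\Psi$ is bounded uniformly in $h$, but it jumps across the slit. At $z=-v$, the two values of $\lambda$ are $(\ln(1/v)\pm\mathrm i\pi)/h$. By the resolvent identity, the jump is
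$$\frac{2\pi\mathrm i\,h\,(c_0+O(h))}{\ln^2v+\pi^2}, \tag{21}$$
up to a fixed sign and uniformly in $v\in(0,1)$.

Fix $1<\gamma_2<\gamma_1<\gamma$. Choose $\varrho\in(0,1)$ so close to $1$ that
$$2\gamma\,\frac{1-\varrho}{1+\varrho}>\gamma_1\ln\frac1\varrho .$$
For $\alpha>0$, let
$$a=e^{-\alpha},\qquad b(z)=\frac{a-z}{1-az},\qquad n=\Big\lfloor\frac{\gamma_1\ln(1/h)}\alpha\Big\rfloor,\qquad\Gamma=\{|b|=\varrho\}.$$
As $\alpha\to0$, the variable $\zeta=-\log z$ satisfies $\alpha/\zeta-(1-b)/(1+b)\to0$ uniformly on $\Gamma$. Hence
$$\alpha\min_\Gamma\operatorname{Re}(1/\zeta)\to\frac{1-\varrho}{1+\varrho}.$$
We can therefore fix $\alpha$ so small that, on $\Gamma$,
$$2\gamma\big(\operatorname{Re}(1/\zeta)-1\big)-1-\frac{\gamma_1}\alpha\ln\frac1\varrho\ge1 .$$
By (17), $H:=(\Pi-\Psi)b^{-n}$ tends to $0$ uniformly on $\Gamma$.

Next fix $\rho_0<1$ so close to $1$ that the circle $|z|=\rho_0$ encloses $\Gamma$ and $|b|^{-n}\le h^{-(\gamma_2-1)/2}$ on it. By (20), $\Pi-\Psi=O(1)$ on this circle. Apply Cauchy's theorem to $H$ in the slit disc of radius $\rho_0$, with the inside of $\Gamma$ removed. The polynomial $\Pi$ has no jump, so (21) gives
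$$\Big|\int_0^{\rho_0}\frac{h\,(c_0+O(h))}{\ln^2v+\pi^2}\,b(-v)^{-n}\,dv\Big|\le Ch^{-(\gamma_2-1)/2}.$$

On the other hand, $b(-v)>0$ and $b(0)^{-n}\ge ch^{-\gamma_1}$. By continuity of $b$, we have $b(-v)^{-n}\ge ch^{-\gamma_2}$ on a fixed interval $[0,v_0]$. The integrand has constant sign for small $h$, so the left side is at least $ch^{-(\gamma_2-1)}$. This is a contradiction as $h\to0$. ∎

### E. Proof for Theorem 2

**Upper bound.** Take $\nu$ from Lemma 2, and let a predictor with $d$ states bridge $T$. We may assume $T\ge2dh$. By the Cayley–Hamilton theorem, there are numbers $l_j$ with $\sum_{j=0}^d|l_j|=1$ and $\sum_jl_ju_{k+j}=0$.

For $\lambda+\beta\in\operatorname{supp}\nu$, let $m_k=e^{\lambda kh}g_{kh}(\lambda)$. Then
$$m_{k+1}=e^{\lambda h}m_k+u_k\int_0^he^{\lambda t}dt,$$
so $\sum_jl_jm_{k+j}=e^{\lambda kh}\sum_jl_jm_j$. By (9), $|m_k|\le Ce^{-\beta kh}$. Taking $k=T/h-d$ gives
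$$\Big|\sum_jl_jm_j\Big|\le Ce^{-cT}.$$

Since $KF\ne0$, we can choose $x_0$ so that one component of $\lambda K(\lambda I-F)^{-1}x_0$ is not constant. Write it as $D_1/D$, with $D(\lambda)=\det(\lambda I-F)$. The polynomials $D$ and $D_1$ are linearly independent. With $\zeta=\lambda h$, the same component of $\lambda D(\lambda)\sum_jl_jm_j$ has the form
$$\phi(\zeta)=\sum_{j=0}^d(l_j'D-l_jD_1)(\zeta/h)\,e^{j\zeta}=\sum_{i=0}^{n_x}\sum_{j=0}^dc_{ij}\zeta^ie^{j\zeta},$$
with constants $l_j'$. Linear independence and $h\le1$ give $\sum|c_{ij}|\ge c$. After normalizing this sum to $1$, we still have $|\phi|\le Ce^{-cT}$ on $h(\operatorname{supp}\nu-\beta)$.

Let $R=2\pi(n_x+1)$. On $|\zeta|\le2R$ we have $\ln|\phi|\le Cd$. For $v\in[0,2\pi]$, the values $\phi(\mathrm iv+2\pi\mathrm ik)$, $k=0,\dots,n_x$, determine the sums $\sum_jc_{ij}e^{\mathrm ijv}$ through a Vandermonde matrix with bounded inverse. Taking Fourier coefficients gives
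$$\max_{|\zeta|=R}|\phi|\ge\frac c{d+1}.$$

Let $P$ be the Green potential, in the disc $|\zeta|<2R$, of the image of $\nu$ under $s\mapsto h(s-\beta)$. The measure $\nu$ has compact support in $\mathbb H$ and $G\nu\le\operatorname{Re}s$, so its logarithmic potential is bounded above. Hence $P\le C\ln(1/h)$ everywhere, while $P\ge c$ on $|\zeta|=R$. The maximum principle gives
$$\ln|\phi|+\frac{cT}{\ln(1/h)}\,P\le Cd .$$
Evaluating at a maximizer of $|\phi|$ on $|\zeta|=R$ yields $T\le Cd\ln(1/h)$.

**Lower bound.** Fix $U$, put $\ell=\sup_U|s|$, and take $\rho=\frac12$, $\rho'=\frac34$. For $n_x\le d<6n_x$, Proposition 1 applies with $Q=1$ and $T=\ln(1/h)/(2\ell)$, rounded down to $h\mathbb N$.

For $d\ge6n_x$, let $m=\lfloor d/n_x\rfloor-3\geq 3$ and
$$Q(z)=(1-z)^2\Big(\frac{1-z}{1-z+1/m}\Big)^m .$$
The predictor has at most $d$ states. On $\overline{\mathbb D}$ we have $\operatorname{Re}(1-z)\ge0$, so $|Q|\le4$ and $|Q'|\le5$. On $\mathcal R$ we have $|1/Q|\le4e^2$. Hence $N_Q\le C$.

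On $U\cap\mathbb H$, $|Q(e^{-hs})|\le(m\ell h)^m$ for small $h$. Proposition 1 therefore applies with $T=(m/\ell)\ln(1/(m\ell h))$, rounded down. For $d\le h^{-1+\epsilon}$, this is at least $cd\ln(1/h)$. ∎

### F. Proof for Theorem 3

Take the predictor and the time $T$ from the lower bound in Appendix D, with parameters close enough to their limits. Then $\varepsilon\to0$ as $h\to0$.

Immediately after a transmission, $\hat x_0=x$. Assumption 1 and $|x|^2\le CV(x)$ on $\mathcal X$ give, for small $h$,
$$V(x)+\mu(h,x,x)\le(1-2\beta_0h+Ch^2)V(x)\le e^{-2\beta h}V(x).$$
At every other sampling time, the trigger rule enforces
$$V(x)+\mu(h,x,\hat x_k)\le e^{-2\beta(k+1)h}V(x^{\rm ref}).$$
The bound (10) is convex in $t$, so it is largest at an endpoint of $[0,h]$. By induction, the state stays in $\mathcal X$ and
$$V(x(t))\le e^{-2\beta h\lfloor t/h\rfloor}V(x_0)\qquad\text{for all }t\ge0.$$
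This proves (4) and exponential stability. The predictor state converges as well, because it is linear in $x^{\rm ref}$ and is reset at least every $T$ time units.

It remains to exclude early transmissions near the origin. Consider first the linearized plants with $V=|x|^2$, for which
$$A_Bx+BK\hat x=Fx+BK(\hat x-x).$$
By (7) and $F+F^\top\preceq-2\beta_0I$, for $kh<T$ and $x^{\rm ref}\ne0$,
$$e^{2\beta kh}\big(|x|^2+\mu(h,x,\hat x_k)\big)\le\big(1-2\beta_0h+C(\varepsilon+h)h\big)|x^{\rm ref}|^2<e^{-2\beta h}|x^{\rm ref}|^2$$
when $h$ is small.

For fixed $h$, the nonlinear terms change both sides by $o(|x^{\rm ref}|^2)$, uniformly in $\theta$ and $k$. Also, $\hat x_k\in\mathcal X$ for small $x^{\rm ref}$. So once $x^{\rm ref}$ is small enough, only the condition $kh=T$ causes transmissions. Since $x(t)\to0$, this is the case after finitely many transmissions. ∎
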